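# SIZE VERSUS CONSERVATIVENESS OF SEMIDEFINITE ROBUST COUNTERPARTS UNDER ∩-ELLIPSOID UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal, Nemirovski, and Roos gave a semidefinite approximate robust counterpart for a convex quadratic constraint whose perturbation lies in an intersection of $K$ concentric ellipsoids of total rank $N$. Its level of conservativeness is at most $\sqrt{2\ln(6N)}$. We show, with no complexity assumption, that this cannot be substantially improved in the worst case. There are instances with $N\le K$ on which every semidefinite counterpart of quasi-polynomial size has level at least $\sqrt{2\ln K}-o(1)$, and the leading term persists for all sizes $\exp(K^{o(1/\ln\ln K)})$. For the underlying approximate S-lemma, restricted to convex forms, we determine the whole trade-off: the best worst-case factor attainable with a linear matrix inequality of order $r$ is $2\ln\kappa+O(\ln\ln\kappa)$, where $\kappa=N/\ln r$, provided that $r\ge N^3$ and $\kappa\ge16$. Explicit sum-of-squares certificates attain this factor.

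**Key words.** robust optimization, approximate S-lemma, semidefinite lifts, sums of squares

**AMS subject classifications.** 90C17, 90C20, 90C22

## 1. Introduction.

**1.1. Uncertain quadratic constraints.** Let $Q_1,\dots,Q_K\succeq0$ have a positive definite sum, and put
$$V=\{y\in\mathbb R^L: y^TQ_ky\le1,\ k=1,\dots,K\},\qquad N=\sum_k\operatorname{rank}Q_k .$$
A convex quadratic constraint on $x$, with data depending affinely on a perturbation $y$, can be written as
$$\text{(UQC)}\qquad \|A[x](1;y)\|^2\le \ell_x(y).$$
Here $A[x]$ is an $M\times(L+1)$ matrix, $\ell_x$ is an affine function of $y$, and both depend affinely on $x$. We write $\mathcal X_\rho$ for the set of $x$ that satisfy (UQC) for all $y\in\rho V$.

Membership in $\mathcal X_1$ is NP-hard to decide. Ben-Tal, Nemirovski, and Roos [3] therefore replaced it by a small linear matrix inequality (LMI) whose projection lies between $\mathcal X_{\sqrt{2\ln(6N)}}$ and $\mathcal X_1$. Their definition of an approximate counterpart admits arbitrary liftings. We ask how much can be gained by choosing a different or larger LMI.

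**1.2. Size and conservativeness.** A set has *size at most $r$* if it is a projection of the solution set of an LMI of order at most $r$ together with any number of linear equations. The coefficients are arbitrary reals and need not be computable. Several LMIs count with the sum of their orders, so linear and conic-quadratic systems are included.

DEFINITION 1.1 (cf. [3]). *A* counterpart *of* (UQC) *is a set $\hat{\mathcal R}\subseteq\mathcal X_1$ of finite size. Its* level of conservativeness *is $\inf\{\rho\ge1:\mathcal X_\rho\subseteq\hat{\mathcal R}\}$.*

The counterpart of [3] works by certifying a quadratic inequality on $V$. We formalize this step separately.

DEFINITION 1.2. *An* approximate S-lemma *for $V$ with* factor *$\gamma\ge1$ is a set $\mathcal C$ of symmetric matrices such that*

(i) *$\max_Vy^TRy\le1$ for every $R\in\mathcal C$;*

(ii) *$\mathcal C$ contains every $R\succeq0$ with $\max_Vy^TRy\le1/\gamma$.*

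*We denote by $\Gamma(N,r)$ the supremum, over all $V$ of total rank at most $N$, of the infimum of the factors attainable with size at most $r$.*

A factor corresponds to the square of a level. Lemma A.6 of [3] shows that $\{R:R\preceq\sum\mu_kQ_k,\ \mu\ge0,\ \sum\mu_k\le1\}$ has factor $2\ln(6N)$.

**1.3. Results.** Throughout, $C$ denotes absolute constants. We prove three statements.

- For $1\le d\le K$ there is an explicit counterpart of size at most $(K+1)\binom{L+d}{d}+M+L+1$ whose squared level is at most $2\ln(K/d)+3\ln\ln(3K/d)+C$ (Theorem 2.1).
- If $r\ge N^3$ and $\kappa=N/\ln r\ge16$, then $|\Gamma(N,r)-2\ln\kappa|\le C\ln\ln\kappa$ (Theorem 3.1). Thus size $\exp(N^\alpha)$, with $0<\alpha<1$ fixed, buys exactly the factor $(2(1-\alpha)+o(1))\ln N$.
- For $r\ge K\ge16$ there is an instance with at most $K$ rank-one matrices $Q_k$ on which *every* counterpart of size at most $r$ has squared level at least $2\ln K-C\ln\ln K\cdot\ln\ln r$ (Theorem 4.1).

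For quasi-polynomial $r$, the last statement matches the level $\sqrt{2\ln(6K)}$ of [3] up to an additive $o(1)$. It does not follow from the second statement, because a counterpart need not pass through the matrix $A[x]^TA[x]$.

Both lower bounds are worst-case, and the set $V$ depends on $r$. The exact trade-off at sizes $\exp(N^\alpha)$ is proved for Definition 1.2 only. For Definition 1.1 we leave it open.

**1.4. Earlier work.** Nemirovski, Roos, and Terlaky [17] proved the logarithmic bound for homogeneous forms and showed that its order is right for the basic relaxation. A rank-free bound of the same order appears in [2]. These results concern one particular LMI. For the related problem of the width of $K$ points, a factor $(\ln K)^\delta$, for some $\delta>0$, is excluded in [24] under a complexity assumption.

Lower bounds for arbitrary semidefinite relaxations of constraint satisfaction problems began with Lee, Raghavendra, and Steurer [16]. Exponential bounds for matching and for other combinatorial problems were obtained recently [18, 14, 25]. Our Lemma A.4 is a variant of the smoothing theorem of [18], and we claim no novelty for its method. What has to be supplied here is a gap that grows with $K$ at the exact rate, for a fixed set $V$ and convex objectives.

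We use several other known ideas. Playing coordinate vectors against spread-out vectors of a subspace comes from [11, 5], and the polytopes of Lemma A.2 are of the kind studied in [8]. Lemma A.3 follows Grigoriev, Schoenebeck, and Tulsiani [10, 21, 23]. Section 4 uses Håstad's Fourier decoding [12] and Chan's direct-sum argument [6]. The upper bound analyzes Lasserre's hierarchy [15] by averaging powers of linear forms, as in [1], and by projecting a Gaussian vector, as in [19].

**1.5. Organization of the paper.** Section 2 constructs the counterparts. Section 3 treats approximate S-lemmas, and section 4 treats arbitrary counterparts. The technical lemmas are proved in the appendix.

## 2. Counterparts that trade size for conservativeness.

Let $\mathcal M_d$ be the cone of polynomials
$$\sigma_0(y)+\sum_k\sigma_k(y)(1-y^TQ_ky),$$
where the $\sigma_k$ are sums of squares, $\deg\sigma_0\le2d$, and $\deg\sigma_k\le2d-2$ for $k\ge1$. Its members are nonnegative on $V$, and its size is at most $(K+1)\binom{L+d}d$.

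Let $\hat{\mathcal R}_d$ be the set of $x$ for which some symmetric $Z$ satisfies
$$\begin{bmatrix}Z&A[x]^T\\A[x]&I_M\end{bmatrix}\succeq0,\qquad \ell_x(y)-(1;y)^TZ(1;y)\in\mathcal M_d .\tag{2.1}$$
The first condition means $Z\succeq A[x]^TA[x]$, so $\hat{\mathcal R}_d\subseteq\mathcal X_1$. For $d=1$ this is the counterpart of [3].

Conversely, let $\rho_d$ be the number in Lemma A.1 and let $x\in\mathcal X_{\rho_d}$. That lemma shows that (2.1) holds with $Z=A[x]^TA[x]$. This gives our first result.

THEOREM 2.1. *For $1\le d\le K$, the set $\hat{\mathcal R}_d$ is a counterpart of* (UQC) *of size at most $(K+1)\binom{L+d}d+M+L+1$. Its level of conservativeness is at most $\rho_d$, where*
$$\rho_d^2\le2\ln(K/d)+3\ln\ln(3K/d)+C.\tag{2.2}$$

The same bound holds for a conic-quadratic constraint $\|A[x](1;y)\|\le s$ with a certain right-hand side. It suffices to replace $I_M$ by $sI_M$ and $\ell_x$ by $s$ in (2.1).

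## 3. The best approximate S-lemma of a given size.

Sections 3.1 and 3.2 prepare both lower bounds. We fix an integer $r\ge3$ and a number $\rho\ge\rho_0$, where $\rho_0$ is a sufficiently large absolute constant.

**3.1. The perturbation sets.** A *slab* is a set $\{y:(s^Ty)^2\le1\}$, that is, an ellipsoid of rank one. For every $p$, Lemma A.2 provides a polytope $V_p\subset\mathbb R^p$ cut out by at most $Cp^2\rho^3e^{\rho^2/2}$ slabs. It contains the standard basis vectors and satisfies
$$\max_{y\in V_p}w^Ty\le(1+2\rho^{-2})\left(\|w\|/\rho+\rho^6\|w\|_\infty\right)\quad\forall w.\tag{3.1}$$

Our perturbation sets are Cartesian powers of $V_p$. Call an orthoprojector $P$ on $(\mathbb R^p)^\nu$ *flat* if every $w=(w_1,\dots,w_\nu)$ in its range satisfies
$$\sum_j\|w_j\|_\infty\le\rho^{-9}\sqrt\nu\,\|w\|.$$
Summing (3.1) over the blocks of a unit vector in the range, we obtain for flat $P$
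$$\max_{y\in(V_p)^\nu}\|Py\|^2\le(1+4\rho^{-2})^2\frac{\nu}{\rho^2}\le\frac{\nu}{\rho^2-8}.\tag{3.2}$$

**3.2. A parity system.** Choose $m=2^k$ with $\rho^{320}\le m<2\rho^{320}$, and set
$$D=m-1,\quad h=\lceil64\ln m\rceil,\quad d=h+\lceil\ln((r+1)\rho^2)\rceil,\quad n=dm^9 .$$
Let $G=\mathbb F_2^k$ and $\chi_\alpha(\xi)=(-1)^{\alpha\cdot\xi}$. For $\gamma\in G^n$, let $\chi_\gamma$ be the corresponding character of $G^n$, and let $|\gamma|$ count the nonzero components of $\gamma$. Expectations over finite sets are uniform.

The system is specified by permutations $\pi_\alpha$ of $[n]$ and signs $\sigma_{v,\alpha}$, for $\alpha\in G\setminus\{0\}$ and $v\in[n]$. An *equation* is a triple $\varepsilon=(i,\alpha,\alpha')$ with $i\in[n]$ and $\alpha,\alpha'\ne0$. Its *ends* are $u=\pi_\alpha(i)$ and $v=\pi_{\alpha'}(i)$. We put
$$\sigma_\varepsilon=\sigma_{u,\alpha}\sigma_{v,\alpha'},\qquad\psi_\varepsilon(\zeta,\zeta')=\sigma_\varepsilon\chi_\alpha(\zeta)\chi_{\alpha'}(\zeta')\quad(\zeta,\zeta'\in G),$$
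and write $\psi_\varepsilon(\xi)=\psi_\varepsilon(\xi_u,\xi_v)$ for $\xi\in G^n$. For $s\in\{\pm1\}^n$, let
$$z_i(\xi,s)=\frac1D\sum_{\alpha\ne0}s_{\pi_\alpha(i)}\,\sigma_{\pi_\alpha(i),\alpha}\,\chi_\alpha(\xi_{\pi_\alpha(i)}).$$

By Lemma A.3, the permutations and signs can be chosen to have two properties.

**(P1)** $\frac1n\sum_iz_i(\xi,s)^2\le m^{-1/2}$ for all $\xi$ and $s$.

**(P2)** There is a linear functional $\tilde{\mathbf E}$ on functions $G^n\to\mathbb R$ with $\tilde{\mathbf E}1=1$ and $|\tilde{\mathbf E}\chi_\gamma|\le1$ for all $\gamma$. The matrix $(\tilde{\mathbf E}\chi_{\gamma+\gamma'})_{|\gamma|,|\gamma'|\le d}$ is positive semidefinite, and $\tilde{\mathbf E}$ equals $1$ on every product of at most $d$ functions $\psi_\varepsilon$.

By the Cauchy–Schwarz inequality, (P1) implies
$$\left|\mathbf E_\varepsilon\,s_us'_v\,\psi_\varepsilon(\xi_u,\xi'_v)\right|=\Big|\frac1n\sum_iz_i(\xi,s)z_i(\xi',s')\Big|\le m^{-1/2}.\tag{3.3}$$
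So no assignment satisfies much more than half of the equations $\psi_\varepsilon=1$, while $\tilde{\mathbf E}$ behaves as if all of them held.

Let $F$ be the field with $q=m^{69}$ elements, identified with $\mathbb F_2^{69k}$, and let $F^*=F\setminus\{0\}$. For $a\in F^*$ and $t\in F$, let $a(t)\in G$ consist of the first $k$ coordinates of the product $at$. The map $t\mapsto a(t)$ is linear and onto. Define its adjoint by $(a^*\alpha)\cdot t=\alpha\cdot a(t)$. For $a\in(F^*)^n$ and $t\in F^n$, we read $a(t)\in G^n$ componentwise.

Lemma A.5 and the choice of $d$ give the third property.

**(P3)** Let $\mathcal C$ be a set of size at most $r$. Suppose that $\langle W(t),R\rangle\le1$ for all $R\in\mathcal C$ and $t\in F^n$. Suppose also that points $R_a\in\mathcal C$, $a\in(F^*)^n$, satisfy $\langle W(t),R_a\rangle=g(a(t))$ for one function $g\ge0$ on $G^n$. Then $\tilde{\mathbf E}g\le1+\rho^{-2}$.

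**3.3. The trade-off.**

THEOREM 3.1. *Let $N\ge2$, $r\ge N^3$, and $\kappa=N/\ln r\ge16$. Then*
$$2\ln\kappa-C\ln\ln\kappa\le\Gamma(N,r)\le2\ln\kappa+C\ln\ln\kappa .$$
*The lower bound holds already for intersections of slabs.*

*Proof. Step I (upper bound).* We have $L\le N$, and by adding or deleting zero matrices we may take $K=N$. Put $d_0=\ln r/(12\ln\kappa)$ and $d'=\max\{1,\lfloor d_0\rfloor\}$. The set
$$\mathcal C=\{R:1-y^TRy\in\mathcal M_{d'}\}$$
has size at most $(N+1)\binom{N+d'}{d'}$. This is at most $r$ when $d'=1$. It is also at most $r$ otherwise, because then
$$\ln\tbinom{N+d'}{d'}\le d_0\ln(2eN/d_0)=d_0\ln(24e\kappa\ln\kappa)\le\tfrac14\ln r .$$
By Lemma A.1, $\mathcal C$ has factor $\rho_{d'}^2$. Since $N/d'\le24\kappa\ln\kappa$, the upper bound follows from (2.2).

*Step II (a flat projector).* In $(\mathbb R^G)^n$, let $b_{v,\alpha}$ equal $\chi_\alpha/\sqrt m$ in block $v$ and vanish elsewhere. The vectors
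$$p_i=D^{-1/2}\sum_{\alpha\ne0}\sigma_{\pi_\alpha(i),\alpha}\,b_{\pi_\alpha(i),\alpha},\qquad i\in[n],$$
are orthonormal. Let $P$ project onto their span.

Write $\delta_\zeta$, $\zeta\in G$, for the standard basis of $\mathbb R^G$, and let $y(\xi,s)=(s_v\delta_{\xi_v})_{v\in[n]}$. By (P1),
$$\|Py(\xi,s)\|^2=\frac Dm\sum_iz_i(\xi,s)^2\le nm^{-1/2}.\tag{3.4}$$
For $w$ in the range of $P$, it follows that
$$\sum_v\|w_v\|_\infty=\max_{\xi,s}w^TPy(\xi,s)\le m^{-1/4}\sqrt n\,\|w\|.$$
Thus $P$ is flat.

*Step III (lower bound).* Let $V$ be the product of copies of $V_m$ indexed by the pairs $(v,c)\in[n]\times F^*$. For $t\in F^n$, let $y(t)\in V$ have block $(v,c)$ equal to $\delta_{c(t_v)}$. For $a\in(F^*)^n$, let $P_a$ act as $P$ on the blocks $(v,a_v)$ and as zero on the others.

Suppose that $\mathcal C$ is an approximate S-lemma for $V$ of size at most $r$ and factor $\gamma$. By (3.2),
$$R_a=\frac{\rho^2-8}{\gamma n}P_a\in\mathcal C .$$
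Take $W(t)=y(t)y(t)^T$. By the identity in (3.4), the hypotheses of (P3) hold with
$$g(\xi)=\frac{\rho^2-8}{\gamma}\cdot\frac Dm\,\mathbf E_\varepsilon\psi_\varepsilon(\xi).$$
Hence (P2) and (P3) give $(\rho^2-8)D/(\gamma m)\le1+\rho^{-2}$, and so $\gamma\ge\rho^2-10$.

The number of slabs defining $V$ is at most
$$nq\cdot Cm^2\rho^3e^{\rho^2/2}\le\rho^{C_1}e^{\rho^2/2}\ln r$$
for an absolute constant $C_1$. With $\rho^2=2\ln\kappa-2C_1\ln\ln\kappa$, this is at most $N$. If that value of $\rho^2$ is below $\rho_0^2$, the lower bound is trivial for large $C$. □

## 4. Arbitrary semidefinite counterparts.

We now consider the uncertain constraint
$$\|Xy\|\le1\qquad\forall y\in V,\tag{4.1}$$
whose decision variable is a matrix $X\in\mathbb R^{L\times L}$. It is conic-quadratic, and its square is an instance of (UQC).

The linear inequalities describing (4.1) are $w^TXy\le1$ with $\|w\|\le1$ and $y\in V$. To apply (P3), both $w$ and $y$ must be chosen without knowing $a$. In section 3 the projector $P_a$ sees only one block in $q-1$, so the choice $w=y/\|y\|$ would lose the whole gap. We therefore build flat projectors that use every block.

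THEOREM 4.1. *For all integers $r\ge K\ge16$ there is a bounded intersection $V$ of at most $K$ slabs such that every counterpart of* (4.1) *of size at most $r$ has level of conservativeness $\rho^*$ satisfying*
$$(\rho^*)^2\ge2\ln K-C\,\ln\ln K\cdot\ln\ln r .$$

*Proof.* We keep the notation of sections 3.1 and 3.2.

*Step I (construction).* A *unit* is a triple $(\varepsilon,f,f')$, where $\varepsilon$ is an equation and $f,f'\in F$. There are $\nu_1=nD^2q^2$ units. Let $\mathcal H$ be the Euclidean space of real functions of a unit and an index $\beta\in\mathbb F_2^2$.

The space $\mathcal H^{\otimes h}$ splits into $\nu=\nu_1^h$ blocks, one for each $h$-tuple $U$ of units. Each block consists of the functions on $(\mathbb F_2^2)^h$. We identify it with $\mathbb R^p$, $p=4^h$, using the normalized characters as the standard basis. Let $V=(V_p)^\nu$.

For $t\in F^n$ define $y_1(t)\in\mathcal H$ by
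$$y_1(t)(\varepsilon,f,f',\beta)=\tfrac12(-1)^{\beta_1f\cdot t_u+\beta_2f'\cdot t_v},$$
where $u,v$ are the ends of $\varepsilon$. Every block of $y(t)=y_1(t)^{\otimes h}$ is a normalized character. Therefore $y(t)\in V$ and $\|y(t)\|^2=\nu$.

For $a\in(F^*)^n$, let $\mathcal H_a\subseteq\mathcal H$ consist of the functions $w$ such that

(a) $w(\varepsilon,f,f',00)$ does not depend on the unit;

(b) $w(\varepsilon,f,f',10)$ depends only on $(u,f)$;

(c) $w(\varepsilon,f,f',01)$ depends only on $(v,f')$;

(d) $w(\varepsilon,f+a_u^*\alpha,f'+a_v^*\alpha',11)=\sigma_\varepsilon\,w(\varepsilon,f,f',11)$ for $\varepsilon=(i,\alpha,\alpha')$.

Let $P_a$ be the orthoprojector onto $\mathcal H_a^{\otimes h}$. Its range consists of the functions satisfying (a)–(d) in each of the $h$ coordinates.

The vector $y_1(t)$ satisfies (a)–(c). Its part with $\beta=11$ and a given $\varepsilon$ lies in $\mathcal H_a$ if $\psi_\varepsilon(a(t))=1$, and is orthogonal to $\mathcal H_a$ otherwise. Consequently
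$$y(t)^TP_ay(t)=\nu\,g_0(a(t)),\qquad g_0=\left(\tfrac78+\tfrac18\mathbf E_\varepsilon\psi_\varepsilon\right)^h .\tag{4.2}$$
Since $h\le d$, property (P2) gives $\tilde{\mathbf E}g_0=1$.

*Step II (a fourth-moment estimate).* For $z\in\mathcal H^{\otimes h}$ put $\hat z_U(\lambda)=\mathbf E_\beta\,z(U,\beta)(-1)^{\lambda\cdot\beta}$. We claim that if $z$ is in the range of $P_a$ and $|z(U,\beta)|\le1$ everywhere, then
$$\mathbf E_U\sum_\lambda\hat z_U(\lambda)^4\le(2m^{-1/2})^{1/2}.\tag{4.3}$$

The left-hand side equals $\mathbf E\prod_{l=1}^4z(U,\beta^l)$, where $\beta^1,\dots,\beta^4$ are uniform subject to having sum zero. Let $I$ be the set of coordinates $j\in[h]$ with
$$(\beta^1_j,\beta^2_j,\beta^3_j,\beta^4_j)=(10,01,11,00).$$
Each coordinate belongs to $I$ independently with probability $1/64$.

Condition on the $\beta^l$ and on the units outside $I$. By (a)–(c), the fourth factor is then constant, and the other three have the form
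$$z_1(u_I,f_I),\qquad z_2(v_I,f'_I),\qquad z_3(\varepsilon_I,f_I,f'_I).$$
For fixed $\varepsilon_I$, Fourier expansion in $f_I,f'_I$ gives
$$\mathbf E_{f_I,f'_I}\,z_1z_2z_3=\sum_{\tau,\tau'\in F^I}\hat z_1(u_I,\tau)\,\hat z_2(v_I,\tau')\,\hat z_3(\varepsilon_I,\tau,\tau').\tag{4.4}$$
By (d), the coefficient $\hat z_3$ vanishes unless
$$\Psi_j:=\psi_{\varepsilon_j}\big(a_{u_j}(\tau_j),a_{v_j}(\tau'_j)\big)=1\qquad\forall j\in I.\tag{4.5}$$

By Parseval's identity, each of the three families of coefficients has sum of squares at most $1$. We may therefore choose independent random functions $u_I\mapsto\tau$ and $v_I\mapsto\tau'$ that take each value with probability at least $\hat z_1^2$ and $\hat z_2^2$, respectively. By the Cauchy–Schwarz inequality, the square of (4.4) is at most the probability of (4.5).

Averaged over $\varepsilon_I$, this probability equals
$$2^{-|I|}\sum_{J\subseteq I}\mathbf E\prod_{j\in J}\Psi_j .$$
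For $J\ne\emptyset$, pick $j_0\in J$, and fix the two random functions and all $\varepsilon_j$ with $j\ne j_0$. Then $\tau$ depends only on the end $u$ of $\varepsilon=\varepsilon_{j_0}$, and $\tau'$ only on its end $v$. The product takes the form $\pm s_us'_v\psi_\varepsilon(\xi_u,\xi'_v)$, so by (3.3) its mean is at most $m^{-1/2}$.

The probability of (4.5) is thus at most $2^{-|I|}+m^{-1/2}$. Since $\mathbf E2^{-|I|}=(127/128)^h\le m^{-1/2}$, Jensen's inequality yields (4.3).

*Step III ($P_a$ is flat).* Let $w$ be in the range of $P_a$, scaled so that $\mathbf E_{U,\beta}\,w(U,\beta)^2=1$. In the character basis,
$$\sum_U\|w_U\|_\infty=\sqrt\nu\,\|w\|\cdot\mathbf E_U\max_\lambda|\hat w_U(\lambda)|.$$
Put $T=m^{1/32}$ and $z=T^{-1}w\,\mathbf 1_{\{|w|\le T\}}$. Conditions (a)–(d) equate values up to sign, so $z$ is again in the range of $P_a$. Moreover $\mathbf E|w-Tz|\le1/T$. By (4.3),
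$$\mathbf E_U\max_\lambda|\hat w_U(\lambda)|\le T(2m^{-1/2})^{1/8}+1/T\le3m^{-1/32}\le\rho^{-9}.$$

*Step IV (conclusion).* Let $\hat{\mathcal R}$ be a counterpart of size at most $r$ that contains $\mathcal X_{\rho_1}$. By (3.2),
$$X_a=\frac{\sqrt{\rho^2-8}}{\rho_1\sqrt\nu}\,P_a\in\hat{\mathcal R}.$$
Take $W(t)=y(t)y(t)^T/\sqrt\nu$. For $X\in\hat{\mathcal R}$ we have $\langle W(t),X\rangle\le\|Xy(t)\|\le1$. Hence (4.2) and (P3) give $\sqrt{\rho^2-8}\le\rho_1(1+\rho^{-2})$, and so $\rho_1^2\ge\rho^2-10$.

The set $V$ is cut out by at most $(nD^2q^2)^h\cdot C16^h\rho^3e^{\rho^2/2}$ slabs. Since $h=O(\ln\rho)$, the logarithm of this number is at most
$$\rho^2/2+C_2\ln\rho\,(\ln\rho+\ln\ln r)$$
for an absolute constant $C_2$. With $\rho^2=2\ln K-4C_2\ln\ln K\cdot\ln\ln r$ we have $\rho\le\ln K$, so there are at most $K$ slabs. If that value of $\rho^2$ is below $\rho_0^2$, the assertion is trivial for large $C$. □

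## Appendix. Auxiliary lemmas.

We use two facts about the standard Gaussian measure $\mu$. Royen's correlation inequality [20] states that $\mu(\bigcap\Omega_k)\ge\prod\mu(\Omega_k)$ for closed convex sets symmetric about the origin. Talagrand's transportation inequality [22], applied to $\mu$ conditioned on $\Omega$, gives $\int\operatorname{dist}(\zeta,\Omega)^2d\mu(\zeta)\le2\ln(1/\mu(\Omega))$.

LEMMA A.1 (approximate S-lemma of degree $d$). *Let $1\le d\le K$. Let $\tau>3$ solve $\tau^3e^{(1-\tau^2)/2}=d/(8K)$, and put $\rho_d=\tau+16/\tau$. Then* (2.2) *holds, and $-f\in\mathcal M_d$ for every convex quadratic polynomial $f$ that is nonpositive on $\rho_dV$.*

*Proof.* Estimate (2.2) follows from $\tau^2=2\ln(K/d)+3\ln\tau^2+1+2\ln8$.

$1^0$. We first show that *if $B$ has $d$ rows and $\|By\|\le1$ on $V$, then $9-\|By\|^2\in\mathcal M_d$.*

Let $\theta\in\mathbb R^d$ be a unit vector, let $b=B^T\theta$, and let $y_*$ maximize $b^Ty$ on $V$. The optimality conditions give $b=\sum\lambda_kQ_ky_*$, with $\lambda\ge0$ supported on the active constraints. Thus $\sum\lambda_k=b^Ty_*\le1$, and the Cauchy–Schwarz inequality gives $(b^Ty)^2\le\sum\lambda_ky^TQ_ky$ for all $y$. Hence $1-(b^Ty)^2\in\mathcal M_1$. Multiplying by $\sum_{j<d}(b^Ty)^{2j}$, we get $1-(b^Ty)^{2d}\in\mathcal M_d$.

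Now average over the unit sphere, using
$$\mathbf E\theta_1^{2d}=\prod_{j=0}^{d-1}\frac{2j+1}{d+2j}\ge\frac{d!}{(3d)^d}\ge9^{-d}.$$
With $s=\|By\|^2/9$, this gives $1-s^d\in\mathcal M_d$. The claim follows from the identity
$$d(1-s)=(1-s^d)+(1-s)^2\sum_{j=0}^{d-2}(d-1-j)s^j .$$

$2^0$. The cone $\mathcal M_d$ is closed, because the integral of a member over a small ball about the origin bounds its Gram matrices. By separation, it suffices to prove $\mathcal Lf\le0$ for every linear functional $\mathcal L$ that is nonnegative on $\mathcal M_d$. After adding a small multiple of evaluation at $0$ and rescaling, we may assume $\mathcal L1=1$.

Let $\bar y$ and $S\succeq0$ be the mean and covariance of $\mathcal L$. Then $\bar y^TQ_k\bar y+\operatorname{Tr}(Q_kS)\le1$ for all $k$. Write $f=f(0)+g$ with $g(y)=\|Ay\|^2+2b^Ty$, and put
$$\omega=\max_V\|Ay\|^2,\qquad\varphi(s)=\max_{sV}g .$$
Symmetry of $V$ gives $\varphi(s)\ge s^2\omega$. Convexity of $g$ gives $\varphi(cs)\ge c\varphi(s)$ for $c\ge1$.

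Add zero rows to $A$ if it has fewer than $d$, and let $\Pi$ project onto $d$ leading eigenvectors of $ASA^T$. By $1^0$, the corresponding eigenvalues have sum at most $\mathcal L\|\Pi Ay\|^2\le9\omega$. Hence $H=(I-\Pi)AS^{1/2}$ satisfies
$$\|H\|_{\rm op}^2\le9\omega/d,\qquad\mathcal Lg\le g(\bar y)+9\omega+\|H\|_F^2.\tag{A.1}$$

$3^0$. Let $\zeta$ be standard Gaussian and $y=\bar y+S^{1/2}\zeta$. In suitable coordinates, $y^TQ_ky$ is distributed as $\sum(c_i+s_i\zeta_i)^2$ with $\sum(c_i^2+s_i^2)\le1$. Fix $0<\lambda<\frac12$ and let $\phi(u)=-\frac12\ln(1-2\lambda u)$. This function is convex and increasing, with $\phi(0)=0$. Therefore
$$\ln\mathbf Ee^{\lambda y^TQ_ky}=\sum\big(\phi(s_i^2)+c_i^2\phi'(s_i^2)\big)\le\sum\phi(s_i^2+c_i^2)\le\phi(1).$$
Taking $1-2\lambda=\tau^{-2}$, we get
$$\Pr(y^TQ_ky>\tau^2)\le\tau e^{(1-\tau^2)/2}=\frac d{8K\tau^2}=:p.$$

The set $\Omega=\{\zeta:\bar y\pm S^{1/2}\zeta\in\tau V\}$ is an intersection of $K$ symmetric convex sets, each of measure at least $1-2p\ge e^{-4p}$. Let $\zeta'$ be the point of $\Omega$ nearest to $\zeta$. The two Gaussian inequalities give
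$$\mathbf E\|\zeta-\zeta'\|^2\le8Kp=d/\tau^2 .$$

Put $\eta=(\mathbf E\|H\zeta'\|^2)^{1/2}$. Since $S^{1/2}\zeta'\in\tau V$, we have $\eta\le\tau\sqrt\omega$. Since $\mathbf E\zeta'=0$, we have
$$g(\bar y)+\eta^2\le\mathbf Eg(\bar y+S^{1/2}\zeta')\le\varphi(\tau).$$
The triangle inequality and (A.1) give $\|H\|_F\le\eta+3\sqrt\omega/\tau$, whence $\|H\|_F^2\le\eta^2+7\omega$. Altogether,
$$\mathcal Lg\le\varphi(\tau)+16\omega\le(1+16\tau^{-2})\varphi(\tau)\le\varphi(\rho_d)\le-f(0).\qquad\square$$

LEMMA A.2. *For $\rho\ge\rho_0$ and $p\ge1$, there is a bounded intersection $V_p\subset\mathbb R^p$ of at most $Cp^2\rho^3e^{\rho^2/2}$ slabs that contains the standard basis vectors and satisfies* (3.1).

*Proof.* Let $s^0$ be uniform on $\{\pm1\}^p$, and put $p_0=e^{-\rho^2/2-2}/(7\rho)$. We claim that if $\|w\|\le\rho$ and $\|w\|_\infty\le\rho^{-6}$, then for every $y$
$$\Pr\big(y^Ts^0\ge y^Tw-\rho^{-2}\|y\|\big)\ge p_0.\tag{A.2}$$

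Obtain $s$ from $s^0$ by overwriting coordinate $i$ with $\operatorname{sign}w_i$, independently with probability $|w_i|$. The variable $y^T(s-s^0-w)$ has mean zero and variance at most $2\rho^{-6}\|y\|^2$. By Chebyshev's inequality and the symmetry of $s^0$, the vector $s$ lies in the half-space of (A.2) with probability at least $\frac12-2\rho^{-2}$.

The density of $s$ with respect to $s^0$ is $e^{\ell(s)}$, where $\ell(s)=\sum\ln(1+w_is_i)$. We have
$$\mathbf E\ell(s)\le\sum(w_i^2/2+w_i^4)\le\rho^2/2+1 .$$
The centered summands of $\ell(s)$ are bounded by $3\rho^{-6}$, and its standard deviation $\sigma$ is at most $2\rho$. Hence
$$\Pr\big(\ell(s)\le\rho^2/2+2\big)\ge\tfrac12+\tfrac1{6\rho}.$$
This follows from Chebyshev's inequality if $\sigma\le\frac12$, and otherwise from the Berry–Esseen theorem, whose error is then at most $6\rho^{-6}$. The two events occur together with probability at least $1/(7\rho)$. Changing the measure gives (A.2).

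By the $\epsilon$-net theorem [13], some set of at most $C(p/p_0)\ln(p/p_0)$ sign vectors meets every half-space of probability at least $p_0$. Let $V_p$ be the intersection of the slabs defined by these vectors. It contains the standard basis.

Let $y\in V_p$. The Paley–Zygmund inequality gives $\Pr(y^Ts^0\ge\|y\|/2)\ge3/32\ge p_0$, so $\|y\|\le2$. Then (A.2) gives $y^Tw\le1+2\rho^{-2}$ for every $w$ as above. Scaling yields (3.1). □

LEMMA A.3. *If $m=2^k$ is sufficiently large, $d\ge1$, and $n=dm^9$, then some permutations and signs satisfy* (P1) *and* (P2).

*Proof.* Call a pair $(v,\alpha)$ with $\alpha\ne0$ a *cell*, and call $\pi_\alpha^{-1}(v)$ its *class*. A set $Z$ of cells is *even* if it contains an even number of cells of each class. Define $\partial Z\in G^n$ and $\sigma(Z)$ by
$$(\partial Z)_v=\sum_{(v,\alpha)\in Z}\alpha,\qquad\sigma(Z)=\prod_{(v,\alpha)\in Z}\sigma_{v,\alpha}.$$

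$1^0$. Choose the permutations independently and uniformly, and let $1\le j\le dm$. A union bound over pairings shows that a fixed set of $j$ cells is even with probability at most $(2j/n)^{j/2}$.

One or two distinct nonzero elements of $G$ never sum to zero. Hence, for $0\le\theta\le1$ and $0<x\le1/m$,
$$\sum_Zx^{|Z|}\theta^{|\partial Z|}\le\big(1+2\theta mx+(mx)^3\big)^n .$$
Take $x=8\sqrt{2j/n}$. Then $2\theta mxn\le j/2+256\theta^2m^2n$, and $(mx)^3n\le j/2$ for large $m$. Thus
$$\mathbf E\sum_{Z\text{ even},\,|Z|=j}\theta^{|\partial Z|}\le(e/8)^j\exp(256\theta^2m^2n).$$

Use this with $\theta=0$ and with $\theta=m^{-6}$. It shows that each of the following properties fails with probability less than $1/4$.

(α) No nonempty even $Z$ with $|Z|\le dm$ has $\partial Z=0$.

(β) No even $Z$ with $dm/2<|Z|\le dm$ has $|\partial Z|\le2d$.

Indeed, the expected numbers of violations are at most $\sum_{j\ge2}(e/8)^j$ and $2m^{12d}e^{256d/m-dm/2}$, respectively. Fix permutations with both properties.

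$2^0$. Choose the signs independently and uniformly. For fixed $(\xi,s)$, the variables $\sqrt D\,z_i$ are independent normalized Rademacher sums, so $\mathbf E\exp(Dz_i^2/4)\le\sqrt2$. By Markov's inequality and a union bound over the $(2m)^n$ pairs $(\xi,s)$, some signs satisfy $\frac1n\sum z_i^2\le4\ln(4m)/D$ for all pairs. This proves (P1).

$3^0$. Call $\gamma$ *derivable* if $|\gamma|\le2d$ and $\gamma=\partial Z$ for an even $Z$ with $|Z|\le dm/2$. By (α), this $Z$ is unique. Put $\tilde{\mathbf E}\chi_\gamma=\sigma(Z)$ for derivable $\gamma$, and $\tilde{\mathbf E}\chi_\gamma=0$ otherwise.

On $\{\gamma:|\gamma|\le d\}$, the relation "$\gamma+\gamma'$ is derivable" is an equivalence. Transitivity follows by applying (β) to a symmetric difference. Signs multiply under symmetric differences, so the matrix in (P2) is block diagonal with blocks of the form $ss^T$.

Finally, a product of at most $d$ functions $\psi_\varepsilon$ equals $\sigma(Z)\chi_{\partial Z}$ for an even $Z$ with $|Z|\le2d$. So $\tilde{\mathbf E}$ equals $1$ on it. □

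In the next proof, the Frobenius norm of a weighted Gram matrix is controlled one coordinate at a time, as in [18]. Matrix square roots take the place of the orthogonal splitting used there.

LEMMA A.4. *In the setting of section* 3.2, *let $B(t)\succeq0$ and $\|B(t)\|_F\le b$ for all $t\in F^n$. Put $B_a(\xi)=\mathbf E[B(t)\mid a(t)=\xi]$. Then $\tilde{\mathbf E}B_a\succeq-be^{-d}I$ for some $a\in(F^*)^n$.*

*Proof.* We need two inequalities. First, for $S,S'\succeq0$,
$$\|(S-S')^2\|_F\le\|S^2-S'^2\|_F.\tag{A.3}$$
Indeed, a unit eigenvector $x$ of $S-S'$ with eigenvalue $\lambda$ satisfies $|x^T(S^2-S'^2)x|=|\lambda|\,x^T(S+S')x\ge\lambda^2$. Now sum the squares over an orthonormal eigenbasis.

Second, let $H$ be a matrix-valued function on $F$, and let $a\in F^*$. Then
$$H_\xi:=\mathbf E[H(t)\mid a(t)=\xi]=\sum_{\alpha\in G}\hat H(a^*\alpha)\chi_\alpha(\xi).$$
For $\alpha\ne0$, the map $a\mapsto a^*\alpha$ is linear with trivial kernel, so it permutes $F^*$. Parseval's identity gives
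$$\mathbf E_{a,\xi}\|H_\xi-\mathbf EH\|_F^2\le\frac{m-1}{q-1}\,\mathbf E\|H\|_F^2\le m^{-68}\,\mathbf E\|H\|_F^2.\tag{A.4}$$

Put $\Lambda=m^{12}$. We construct matrices $Y_j\succeq0$, depending on $a_1,\dots,a_j$ and $t_{j+1},\dots,t_n$, with blocks indexed by $G^j\times G^j$. They will have the property that the mean of $B$ over $t_1,\dots,t_j$, subject to $a_i(t_i)=\xi_i$ for $i\le j$, equals
$$\sum_{\gamma,\gamma'\in G^j}\Lambda^{-|\gamma|-|\gamma'|}\chi_{\gamma+\gamma'}(\xi)\,(Y_j)_{\gamma\gamma'}.\tag{A.5}$$

Start with $Y_0=B$. Given $Y_j$, regard it as a function $H$ of $t_{j+1}$, and form $H_\xi$, $\xi\in G$, using $a_{j+1}$. Write
$$S_\xi=H_\xi^{1/2}=\sum_\alpha\hat S_\alpha\chi_\alpha(\xi),\qquad O=\big[\hat S_0,\ (\Lambda\hat S_\alpha)_{\alpha\ne0}\big],\qquad Y_{j+1}=O^TO.$$
Since $S_\xi^TS_\xi=H_\xi$, representation (A.5) holds for $j+1$. Moreover,
$$OO^T=\mathbf EH+\tfrac12(\Lambda^2-1)\,\mathbf E_{\xi,\xi'}(S_\xi-S_{\xi'})^2 .$$
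By (A.3), it follows that
$$\|Y_{j+1}\|_F=\|OO^T\|_F\le\|\mathbf EH\|_F+\Lambda^2\,\mathbf E_\xi\|H_\xi-\mathbf EH\|_F .$$

By (A.4), each step multiplies the root mean square of $\|Y_j\|_F$ by at most $1+m^{-10}$. Hence some $a$ satisfies $\|Y_n\|_F\le be^{d/m}$.

Apply $\tilde{\mathbf E}$ to (A.5) with $j=n$ and this $a$. By (P2), the terms with $|\gamma|,|\gamma'|\le d$ sum to a positive semidefinite matrix. Since
$$\sum_\gamma(m/\Lambda)^{|\gamma|}\le(1+m^{-10})^n\le e^{d/m},$$
the remaining terms have total norm at most $2m^{-d-1}e^{2d/m}\|Y_n\|_F\le be^{-d}$. □

LEMMA A.5. *Under the hypotheses of* (P3), *$\tilde{\mathbf E}g\le1+(r+1)e^{-d}$.*

*Proof.* We factor the slacks as in [9] and rescale in the spirit of [4]; see also [7].

Restrict the LMI describing $\mathcal C$ to the affine hull of its solution set, and delete the common kernel of its values there. It becomes strictly feasible. By semidefinite duality, $1-\langle W(t),R\rangle$ is then the inner product of the LMI with a positive semidefinite matrix, plus a nonnegative constant. Adding one diagonal entry for this constant, we obtain $U_a,B(t)\succeq0$ of order at most $r+1$ with
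$$1-g(a(t))=\operatorname{Tr}\big(U_aB(t)\big).$$

If all $B(t)$ vanish, then $g=1$ and we are done. Otherwise, compress all these matrices to the sum of the ranges of the $B(t)$. Let $B_0$ maximize the determinant on their convex hull. After a congruence of the $B(t)$, and the dual congruence of the $U_a$, we have $B_0=I$.

Optimality of $B_0$ gives $\operatorname{Tr}(B(t)-I)\le0$, so $\|B(t)\|_F\le r+1$. Also $\operatorname{Tr}U_a=\operatorname{Tr}(U_aB_0)\le1$, because $g\ge0$. For the $a$ supplied by Lemma A.4,
$$1-\tilde{\mathbf E}g=\operatorname{Tr}\big(U_a\tilde{\mathbf E}B_a\big)\ge-(r+1)e^{-d}.\qquad\square$$
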